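# On the Cost of Misspecified Block Orderings in Graphical Modelling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A labelled block ordering restricts structural learning to a family of chain graphs. We determine how much fit can be lost, in Kullback–Leibler divergence, when the ordering or its labels are wrong and the selected graph must be sparse. For binary variables and any two labelled block orderings, one true and one assumed, we identify a set of *misplaced* variables. The worst-case loss is asymptotically exactly one bit for each of them. We then locate the strength of association at which the loss becomes unavoidable. Consider Ising models on $p$ variables with degree at most $\Delta$ and couplings bounded by $\beta$. If $(\Delta-1)\tanh\beta\le1$, sparse graphs consistent with any labelled block ordering make the loss per variable arbitrarily small. If $(\Delta-1)\tanh\beta>1$, the worst-case loss is of the order of the number of variables outside the largest block that admits undirected edges. In particular, at every point above the threshold there are models whose divergence from every directed acyclic graph model with at most $cp^2$ arrows is at least $cp$. No computational assumption is involved.

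**Keywords:** background knowledge; chain graph; Ising model; Kullback–Leibler divergence; labelled block ordering; misspecification; parity-check code; uniqueness threshold.

## 1 Introduction

Structural learning of a chain graph (CG) usually begins with an ordered partition of the variables into blocks. Traditionally, edges between blocks are arrows and edges within blocks are lines (Wermuth and Lauritzen, 1990). Lines, however, describe a particular kind of dependence (Lauritzen and Richardson, 2002). Roverato and La Rocca (2004) therefore gave each block a label stating whether it is an undirected graph (UG), a directed acyclic graph (DAG) or a general CG, and characterised Markov equivalence within the resulting families. Their concern was that badly encoded background knowledge can remove the relevant structures from the search space.

Markov equivalence tells us whether a structure has been removed (see also Andersson *et al.*, 1997), but not whether its removal matters. Every family contains a complete graph, which fits any distribution. What matters is whether the family contains a graph that fits well and is sparse enough to be estimated. We answer this question in two forms.

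First, we compute the worst-case loss for an arbitrary pair of labelled block orderings (Theorem 7). Three conditions on blocks and labels single out the misplaced variables. In the worst case, no sparse graph does appreciably better than treating all of them as fair coins.

Second, we show that for pairwise models the loss has a sharp threshold (Theorem 8). Up to and including the uniqueness threshold of the Ising model on the regular tree, any ordering and any labels can be compensated by a bounded number of extra edges per variable. Immediately above it, even a linear number of parents per variable does not suffice, however the variables are ordered.

Directed approximations of random fields go back at least to Vecchia (1988), and Biswal *et al.* (2026) study the choice of ordering for Ising models. Beygelzimer and Rish (2004) consider approximation under a treewidth constraint, and Jog and Loh (2015) bound the divergence between Gaussian models with different UGs. The positive half of our threshold is, for DAGs, essentially known: it combines the correlation decay of Weitz (2006) with a chain rule argument as in Austin and Podder (2018). The main contribution is the converse.

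The same threshold governs the NP-hardness of approximate counting (Sly, 2010; Sly and Sun, 2012; Galanis *et al.*, 2016), and we borrow the idea of phase gadgets from that work. Those theorems concern computation, whereas we show that a good sparse approximation does not exist. Related obstacles appear in the triangulation of parity-check matrices (Richardson and Urbanke, 2001), in the statistical physics of sequential sampling (Ghio *et al.*, 2024) and in learning from local statistics (Kumar *et al.*, 2026). The difficulty here is that the ordering is chosen after the distribution, and may interleave the variables of all the gadgets in any way.

Section 2 collects the tools. Section 3 defines the loss and computes its worst case, Section 4 establishes the threshold, and Section 5 discusses the scope of the results.

## 2 Preliminaries and Notation

For standard terminology we refer to Lauritzen (1996). The variables $X_v$, $v\in V$, are binary and $p=|V|$. Logarithms are natural. We write $H$ for entropy, $I$ for mutual information, $h$ for the binary entropy function and $\mathrm{KL}(P,Q)=E_P\log(P/Q)$.

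### 2.1 Chain graph models

The *boundary* $\mathrm{bd}(v)$ of a vertex consists of its parents and neighbours. A CG is *$b$-sparse* if all its boundaries have size at most $b$.

Let $\mathcal M(\mathcal G)$ be the set of strictly positive distributions with the Lauritzen–Wermuth–Frydenberg Markov property for $\mathcal G$. By Frydenberg (1990), these are the products over chain components $\tau$ of kernels

$$Q(x_\tau\mid x_{\mathrm{pa}(\tau)})=\exp\Big\{\sum_S f_S(x_S)\Big\}\Big/Z_\tau(x_{\mathrm{pa}(\tau)}),\tag{1}$$

where every $S$ meets $\tau$ and satisfies $S\subseteq\{v\}\cup\mathrm{bd}(v)$ for all $v\in S\cap\tau$. If $X$ has any distribution $P$, then

$$\mathrm{KL}(P,Q)=\sum_\tau E\big[-\log Q(X_\tau\mid X_{\mathrm{pa}(\tau)})\big]-H(X),\tag{2}$$

and the term of $\tau$ is at least $H(X_\tau\mid X_{\mathrm{pa}(\tau)})$. Call $v$ *free* if $X_v$ is uniform and independent of $X_{\mathrm{bd}(v)}$.

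**Lemma 1** *If $A\subseteq\tau$ consists of free vertices, the term of $\tau$ in (2) is at least $|A|\log2$.*

**Proof.** Obtain $X'$ from $X$ by replacing $X_A$ with independent fair coins. For each $S$ in (1), the law of $X_S$ is invariant under flipping any vertex of $S\cap A$, so $X'_S$ and $X_S$ have the same law. The term therefore equals $E[-\log Q(X'_\tau\mid X_{\mathrm{pa}(\tau)})]$. The average of the kernel over $x_A$ is at most $2^{-|A|}$, and Jensen's inequality gives the result. □

Following Roverato and La Rocca (2004), a *labelled block ordering* $\mathcal B=(V_1^{\ell_1},V_2^{\ell_2},\dots)$ is an ordered partition of $V$ with labels $\ell_j\in\{u,d,g\}$. A CG is *$\mathcal B$-consistent* if edges between blocks are arrows pointing forward, blocks labelled $u$ induce UGs, and blocks labelled $d$ induce DAGs.

### 2.2 Parity-check codes

A *check* is a subset of the *bits* $[N]=\{1,\dots,N\}$, identified with its indicator in $\mathbb F_2^N$. A family $\mathbb A$ of checks defines the code $C$ of vectors that have even sum on every check. The linear relations valid on $C$ are the sums of subfamilies of $\mathbb A$. A bit is *private* in a subfamily if it belongs to exactly one member.

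**Lemma 2** *Let $k\ge12$, $\gamma=2/\sqrt k$ and $\alpha=(10e2^kk^2)^{-1}$. For every $\rho\in(0,1)$ there are $\sigma\in(0,\rho]$ and an integer $K$ such that, for all large $N$, some family $\mathbb A$ of at most $N$ checks of size $k$ satisfies:*

*(a) every bit lies in at most $K$ checks, and $\dim C\le\rho N$;*

*(b) every $F\subseteq\mathbb A$ with $|F|\le\alpha N$ has at least $(k-4)|F|$ private bits;*

*(c) every $F\subseteq\mathbb A$ whose sum has weight at most $\sigma N$ satisfies $|F|\le\alpha N$;*

*(d) every set of at least $\gamma N$ bits meets all but at most $\gamma N$ checks.*

**Proof.** For each $i\in[N]$, form a list consisting of $i$ and $k-1$ independent uniform elements of $[N]$, and regard it as a parity equation. Fix a vector of weight $w$, and let $q$ be the probability that its sum over $k-1$ random positions is odd. It solves all the equations with probability $q^w(1-q)^{N-w}$. Since $\binom Nwq^w(1-q)^{N-w}\le1$, the expected number of solutions is at most $N+1$. Hence the rank is $N-O(\log N)$ with probability tending to one.

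If $s$ lists cover fewer than $(k-2)s$ bits, at least $2s$ random entries repeat earlier entries. This happens for some set of $s\le\alpha N$ lists with probability at most

$$\sum_{1\le s\le\alpha N}\binom Ns2^{ks}(ks/N)^{2s}\le\sum_{s\ge1}10^{-s}=1/9.$$

Otherwise at least $(k-4)s$ bits occur exactly once, which gives (b). Property (d) fails with probability at most $4^N(1-\gamma)^{(k-1)\gamma N}\to0$.

Delete the lists that have a repeated entry or contain a bit occurring in more than $K$ lists. Their expected number is at most $k^2+k^2N/K$. For large $K$ we may therefore fix an outcome with the preceding properties in which at most $\rho N/4$ lists are deleted. Retain a basis of the remaining equations.

Finally, delete each retained check independently with probability $\rho/4$. By linear independence, at most $e^{h(\sigma)N}$ subfamilies have a sum of weight at most $\sigma N$. Each of those with more than $\alpha N$ members survives with probability at most $e^{-\rho\alpha N/4}$. Choose $\sigma$ small enough that $h(\sigma)<\rho\alpha/4$. With probability tending to one, (c) holds and at most $\rho N/2$ checks are deleted, which gives (a). Deletions preserve (b) and (d). □

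Note that $\alpha$ does not depend on $\rho$. The next construction is a closure argument of a kind familiar in proof complexity (Alekhnovich and Razborov, 2001; see also Schoenebeck, 2008).

**Lemma 3** *Let $k=12$, and let $W\subseteq[N]$ have $|W|\le4\alpha N$. There is a family $\mathrm{cl}(W)$ of at most $\alpha N$ checks that includes every check contained in $W$ and has all its private bits in $W$. The code $C'$ defined by $\mathrm{cl}(W)$ has the same projection as $C$ on every $U\subseteq W$ with $|U|\le\sigma N$.*

**Proof.** Consider the families of at most $\alpha N$ checks whose private bits lie in $W$. By (b), each has at most $|W|/8\le\alpha N/2$ members. They are therefore closed under union, and we take $\mathrm{cl}(W)$ to be the largest. By (c), any relation valid on $C$ and supported in $U$ is the sum of such a family, so it is valid on $C'$. As $C\subseteq C'$, the projections agree. □

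### 2.3 Ising models

For $\Delta\ge3$ and $\beta>0$, let $\mathcal I(\Delta,\beta)$ consist of the distributions

$$P(x)\propto\exp\Big\{\sum_{uv}\beta_{uv}x_ux_v+\sum_v\beta_vx_v\Big\},\qquad x\in\{-1,1\}^V,$$

where $uv$ runs over the edges of a UG of maximum degree at most $\Delta$, the *couplings* satisfy $|\beta_{uv}|\le\beta$, and the *fields* $\beta_v$ are arbitrary. Put $\lambda=(\Delta-1)\tanh\beta$. We need one known property from each side of $\lambda=1$.

**Lemma 4** *If $\lambda\le1$, there are numbers $\delta_r\to0$, depending only on $\Delta$ and $\beta$, with the following property. Let $P\in\mathcal I(\Delta,\beta)$, let $S\not\ni v$ lie in the ball of radius $r\ge1$ about $v$, and let $z,z'$ be configurations outside the ball. Then*

$$|\log P(x_v\mid x_S,z)-\log P(x_v\mid x_S,z')|\le\delta_r.$$

*If $\lambda<1$, the convergence is geometric.*

**Proof.** By Weitz (2006), a conditional marginal at $v$ equals the root marginal on the tree of self-avoiding walks from $v$. Copies of vertices inherit their fields, couplings and conditioned values. Leaves that close cycles receive fixed values that do not depend on the conditioning.

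On a tree, a child with effective field $w$ contributes $\operatorname{artanh}(\tanh\beta_{uv}\tanh w)$ to the field of its parent. The absolute derivative of this function is even and decreasing in $|w|$. It thus maps an interval of half-length $w$ into one of half-length at most $f(w)=\operatorname{artanh}(\tanh\beta\tanh w)$.

Put $w_0=\infty$ and $w_{j+1}=(\Delta-1)f(w_j)$. Since $f(w)<w\tanh\beta$ for $w>0$, this sequence decreases to zero, geometrically if $\lambda<1$. As $z$ varies, the field at the root stays in an interval of half-length $\Delta f(w_r)$. Log-probabilities are 2-Lipschitz in that field, so we may take $\delta_r=4\Delta f(w_r)$. □

The second property is the ferromagnetic form of the gadget of Sly and Sun (2012, Proposition 4.2).

**Lemma 5** *If $\lambda>1$, there is $m\in(0,1)$ such that for every $n$ there is a sequence of zero-field models $\mu\in\mathcal I(\Delta,\beta)$ as follows. Each has $n$ vertices of degree $\Delta-1$, called terminals, and a phase function $y(x)\in\{0,1\}$ with $y(-x)=1-y(x)$. Under $\mu^y$, the conditional law given phase $y$, the terminals converge in law to independent spins with mean $(2y-1)m$.*

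**Proof.** Take the zero-field models with coupling $\beta$ on a sequence of $\Delta$-regular edge expanders converging locally to the regular tree, such as random regular graphs. Montanari *et al.* (2012, Theorems 2.4(II) and 2.5) prove two facts conditionally on a positive spin sum. The local laws around all but a vanishing fraction of vertices approach the plus measure of the tree. Moreover, averages of bounded local functions, which may vary with the vertex, concentrate at their means. By their Lemma 4.1 a zero sum has vanishing probability. Define the phase by the sign of the sum, breaking ties with the first spin.

The plus measure gives an edge the law $\nu(z)\propto\exp\{\beta z_1z_2+w(z_1+z_2)\}$ for some $w>0$. Thus, given phase 1, among any prescribed set of oriented edges of density $a$, those showing $z$ have density $a\nu(z)+o(1)$ in probability. It follows that the edges showing $z$ in each of two independent copies have density $\nu(z)^2+o(1)$.

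Choose $n$ oriented edges independently at random. The probability, given phase 1, that they show $z^{(1)},\dots,z^{(n)}$ is a function of this choice. Its first two moments tend to $\prod_l\nu(z^{(l)})$ and to the square of this product. We can therefore choose disjoint edges whose joint law tends to $\nu^{\otimes n}$. Deleting them removes the factors $e^{\beta z_1z_2}$ and leaves asymptotically independent endpoints with mean $m=\tanh w$. Phase 0 follows by symmetry. □

## 3 The loss of a labelled block ordering

We measure a search space by the best fit available in it. No learning procedure confined to that space can do better, whatever the sample size.

**Definition 1** The *loss* $L(P;\mathcal B,b)$ is the infimum of $\mathrm{KL}(P,Q)$ over all $Q\in\mathcal M(\mathcal G)$ and all $b$-sparse $\mathcal B$-consistent CGs $\mathcal G$. □

The uniform distribution shows that the loss never exceeds $p\log2$. Suppose now that $\mathcal B$ is assumed, while the true graph is consistent with another labelled block ordering $\mathcal B^*$, with blocks $V_i^*$ and labels $\ell_i^*$. We call the nonempty sets $V_i^*\cap V_j$ *cells*.

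**Definition 2** The cell $V_i^*\cap V_j$ and its vertices are *misplaced* if at least one of the following holds:

(M1) $V_1^*\cup\dots\cup V_i^*$ meets a block of $\mathcal B$ later than $V_j$;

(M2) $\ell_j=d$ and $\ell_i^*\ne d$;

(M3) $\ell_j=u$, and either $\ell_i^*\ne u$ or $V_j$ meets $V_1^*\cup\dots\cup V_{i-1}^*$.

The set of misplaced vertices is denoted by $M$. □

**Example 1** Let $A$, $B$ and $S$ contain risk factors, diseases and symptoms, and let $\mathcal B^*=(A^u,B^d,S^d)$. The traditional choice $(A^u,B^u,S^u)$ gives $M=B\cup S$. A search over all DAGs, $(V^d)$, gives $M=A$. The wrongly ordered $(A^g,S^g,B^g)$ gives $M=S$, and $(V^g)$ gives $M=\emptyset$. □

The next lemma accounts for (M2).

**Lemma 6** *Let $X$ be uniform on a code from Lemma 2, with $7\gamma<1$ and $N$ large. For every $b$-sparse DAG on $[N]$ with $b+1\le\sigma N$,*

$$\sum_vH(X_v\mid X_{\mathrm{pa}(v)})\ge\{(1-7\gamma)N-1\}\log2.$$

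**Proof.** Let $T$ consist of the last $\lceil6\gamma N\rceil$ bits in a topological ordering. Starting from $T$, repeatedly choose a check that meets the current set in between one and four bits, and remove these bits. Each step makes a further check disjoint from the set. By (d), there cannot be $\lfloor\gamma N\rfloor+1$ steps. We end with a set $T'$ of at least $\gamma N$ bits that every check either avoids or meets in at least five bits.

Consider a relation of weight at most $\sigma N$ that vanishes on $T$. By (c), it is the sum of a family $F$ with $|F|\le\alpha N$. Let $F'$ consist of the members of $F$ that meet $T'$. If $F'\neq\emptyset$, then by (b) some member has at least $k-4$ bits private in $F'$. One of these lies in $T'$ and is thus private in $F$, which is impossible. All such relations therefore lie in the span of the checks avoiding $T'$. This span has dimension at most $\gamma N$.

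Now $H(X_v\mid X_{\mathrm{pa}(v)})=\log2$ unless a relation supported in $\{v\}\cup\mathrm{pa}(v)$ involves $v$. For distinct $v\notin T$, such relations vanish on $T$ and have distinct last bits, so they are linearly independent. There are consequently at most $\gamma N$ exceptions outside $T$. □

**Theorem 7** *Let $L_\Delta(\mathcal B^*,\mathcal B,b)$ be the supremum of $L(P;\mathcal B,b)$ over $P\in\mathcal M(\mathcal G^*)$ and $\Delta$-sparse $\mathcal B^*$-consistent CGs $\mathcal G^*$. For every $\varepsilon\in(0,1)$ there are $\Delta_0$ and $p_0$ such that*

$$(1-\varepsilon)|M|\log2\ \le\ L_\Delta(\mathcal B^*,\mathcal B,b)\ \le\ |M|\log2$$

*whenever $p\ge p_0$, every cell has at least $\varepsilon p$ vertices, and $\Delta_0\le\Delta\le b\le p^{1/4}$. The upper bound requires only $b\ge\Delta$.*

**Proof.** *Upper bound.* In $\mathcal G^*$, delete the arrows pointing into $M$ and the lines inside $M$. Direct the remaining lines that meet $M$ away from $M$. The result $\mathcal G$ is a $\Delta$-sparse CG, since no semi-directed cycle can enter $M$.

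Because (M1) fails outside $M$, no arrow of $\mathcal G$ points backwards in $\mathcal B$ and no line joins different blocks. The failure of (M2) excludes lines within blocks labelled $d$, and that of (M3) excludes arrows within blocks labelled $u$. Hence $\mathcal G$ is $\mathcal B$-consistent. With $\tau$ running over the chain components of $\mathcal G^*$, the distribution

$$Q(x)=2^{-|M|}\prod_\tau P(x_{\tau\setminus M}\mid x_{\tau\cap M},x_{\mathrm{pa}(\tau)})$$

belongs to $\mathcal M(\mathcal G)$ by (1), and $P/Q\le2^{|M|}$.

*Lower bound.* We may assume $|M|\ge\varepsilon p$. Choose $k$ with $7\gamma\le\varepsilon/2$ and put $\rho=\varepsilon^3/20$. Give each misplaced cell $V_i^*\cap V_j$ a *type*, namely one of the conditions it satisfies, and assign it *seeds* as follows.

- For type (M1), take $\lceil\rho p\rceil$ vertices from a cell $V_{i'}^*\cap V_{j'}$ with $i'\le i$ and $j'>j$.
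- For type (M3), take $\lceil\sqrt p\rceil$ vertices from the cell itself if $\ell_i^*\ne u$, and otherwise from a cell $V_{i'}^*\cap V_j$ with $i'<i$.

At most $2\rho p/\varepsilon\le\varepsilon p/2$ seeds are needed, so the seed sets can be taken disjoint. The vertices of a misplaced cell that are not used as seeds form its *body*.

We define a distribution $P_0$ with independent parts, one for each misplaced cell. A body of type (M2) is a uniform word of a code from Lemma 2. For the other types the seeds are fair coins, and each body variable is the sum modulo 2 of twelve seeds of its cell, drawn once and for all at random with replacement. This is a standard way to obtain limited independence (compare Siegel, 2004).

A given collection of $s$ such sums adds to zero only if its $12s$ draws can be matched in equal pairs. This has probability at most $(12s/\sqrt p)^{6s}$. Summing over all collections with $s\le2p^{1/4}$ gives at most $\sum_{s\ge1}(24^6p^{-1/2})^s=o(1)$. We may thus assume that any $b+1$ variables in such a body are independent and uniform.

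From a body of type (M1), drop each variable that shares one of its seeds with at least $288/\rho^2$ others. The expected number dropped is at most $\rho p/2$, so we may assume it is at most $\rho p$. All variables that are neither seeds nor in a body are constant.

Represent the checks of the codes by complete undirected subgraphs, and the sums by arrows from the seeds. The one exception is a body whose seeds lie in the same true block, labelled $u$. This occurs only for type (M1), where each seed is used a bounded number of times, and we then join each variable and its seeds into a complete undirected subgraph. The resulting graph $\mathcal G^*$ is $\mathcal B^*$-consistent and $\Delta_0$-sparse, with $\Delta_0$ depending only on $\varepsilon$.

Let $\mathcal G$ be $b$-sparse and $\mathcal B$-consistent. A body vertex of type (M1) or (M3) is free unless its boundary contains a seed of its cell. For (M1) this is impossible. For (M3) the seeds and the body share a block labelled $u$, so it happens at most $b\lceil\sqrt p\rceil=o(p)$ times. Bodies of type (M2) lie in blocks labelled $d$, and parents outside the body are independent of it, so Lemma 6 applies to them. Also $H(X)\le(3\rho p/\varepsilon)\log2$. By (2) and Lemmas 1 and 6, every $Q\in\mathcal M(\mathcal G)$ satisfies

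$$\mathrm{KL}(P_0,Q)\ge\{(1-7\gamma)|M|-6\rho p/\varepsilon-o(p)\}\log2\ge(1-0.9\varepsilon)|M|\log2.$$

Finally, softening the parity constraints gives $P_n\in\mathcal M(\mathcal G^*)$ with $P_n\to P_0$. If $Q_n\in\mathcal M(\mathcal G)$ converges to $Q$, then $\liminf\mathrm{KL}(P_n,Q_n)\ge\mathrm{KL}(P_0,Q)=\lim\mathrm{KL}(P_0,Q_n)$. By compactness, and because there are finitely many graphs, the required bound holds for $P_n$ when $n$ is large. □

## 4 The threshold for Ising models

The distributions above have strong interactions of high order. We now keep the interactions pairwise and ask how strong they must be before the assumed ordering matters.

**Definition 3** The *deficit* of $\mathcal B$ is $s(\mathcal B)=p-\max\{|V_j|:\ell_j\ne d\}$, with $s(\mathcal B)=p$ if all labels are $d$. □

**Theorem 8** *Let $\Lambda(\mathcal B,b)$ be the supremum of $L(P;\mathcal B,b)$ over $P\in\mathcal I(\Delta,\beta)$. The following hold for all $V$ and $\mathcal B$, with $\varepsilon_b$ and $c$ independent of both.*

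*(i) If $(\Delta-1)\tanh\beta\le1$, then $\Lambda(\mathcal B,b)\le\varepsilon_b\,s(\mathcal B)$ for $b\ge\Delta$, where $\varepsilon_b\to0$ as $b\to\infty$. The rate is polynomial if $(\Delta-1)\tanh\beta<1$.*

*(ii) If $(\Delta-1)\tanh\beta>1$, there is $c>0$ such that*

$$c\,s(\mathcal B)\le\Lambda(\mathcal B,b)\le2\beta\Delta\,s(\mathcal B)\qquad\text{for }\Delta\le b\le c\,s(\mathcal B).$$

*Moreover, for every large $p$ there is $P\in\mathcal I(\Delta,\beta)$ such that $\mathrm{KL}(P,Q)\ge cp$ for every DAG $\mathcal D$ with at most $cp^2$ arrows and every $Q\in\mathcal M(\mathcal D)$.*

The proof occupies the rest of this section.

### 4.1 The upper bounds

Let $W$ be a largest block not labelled $d$. Let $V^-$ and $V^+$ be the unions of the earlier and the later blocks. If there is no such block, put $W=V^+=\emptyset$ and $V^-=V$.

Deleting from $P$ all couplings not inside $W$ changes $\log P$ by at most $2\beta\Delta s(\mathcal B)$ and leaves a $\Delta$-sparse $\mathcal B$-consistent graph. This proves the upper bound in (ii), for every $\beta$.

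Now let $\lambda\le1$. Fix $r\ge1$ and a total ordering $\prec$ compatible with $\mathcal B$. Let $q_v(x)$ be the $P$-probability of $x_v$ given that the earlier vertices within distance $r$ of $v$ agree with $x$ and that all vertices beyond distance $r$ equal $+1$. Averaging in Lemma 4 gives

$$|\log q_v(x)-\log P(x_v\mid x_{\prec v})|\le\delta_r.$$

Let $x^+$ be $x$ with $x_{V^+}$ set to $+1$, and define

$$Q(x)=Q(x_W\mid x_{V^-})\prod_{v\notin W}q_v(x),\qquad Q(x_W\mid x_{V^-})\propto P(x^+)\Big/\prod_{v\in V^+}q_v(x^+).$$

The last ratio is within a factor $e^{\delta_r|V^+|}$ of $P(x_{V^-},x_W)$. After normalisation we obtain $|\log(P/Q)|\le3\delta_rs(\mathcal B)$.

Join all pairs of vertices at distance at most $2r$ in the graph of $P$. Direct the edges between blocks, and those within blocks labelled $d$, according to $\prec$. This gives a $\Delta^{2r+1}$-sparse $\mathcal B$-consistent CG. Up to normalisation, each block kernel of $Q$ is a product of functions on sets of diameter at most $2r$, so $Q$ has the form (1). Part (i) follows.

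### 4.2 An Ising model whose phases form a code

Assume from now on that $\lambda>1$. Take $k=12$ in Lemma 2 and put

$$\kappa=2^{-15},\qquad\theta=\kappa\alpha/3000,\qquad t=\lfloor\alpha N/9\rfloor.$$

Fix $\rho$ sufficiently small in terms of $\alpha,\kappa,\theta$ and $m$. This determines $\sigma$ and $K$. Put $J=120/(\rho\sigma)$. We next choose a large integer $n$, and then a gadget $\mu$ with $15Kn$ terminals far enough along the sequence of Lemma 5. None of these choices depends on $N$, which is taken large last.

Give each check $a$ three auxiliary *sites* $a_1,a_2,a_3$, and put $\bar a=a\cup\{a_1,a_2,a_3\}$. Let $\Gamma$ be the set of all sites, that is, of bits and auxiliary sites, so that $|\Gamma|\le4N$. For $y\in\{0,1\}^\Gamma$ define

$$e_a(y)=\Big(\sum_{i\in a}y_i-2y_{a_1}-4y_{a_2}-8y_{a_3}\Big)^2.$$

Thus $e_a(y)=0$ exactly when the sum over $a$ is even and the auxiliary sites hold its binary digits. Otherwise $e_a(y)\ge1$. Expand

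$$-e_a(y)=\sum_{S\subseteq\bar a,\ |S|\le2}c_S\prod_{g\in S}(2y_g-1).$$

For each site $g$, take a copy of the gadget with vertex set $V(g)$. Define

$$\Phi_a(x)=J\sum_S\frac{c_S}{m^{|S|}}\,\frac1n\sum_{l=1}^n\prod_{g\in S}x_{o(a,S,l,g)},\qquad P(x)\propto\prod_g\mu(x_{V(g)})\exp\sum_a\Phi_a(x),\tag{3}$$

where the $o(a,S,l,g)$ are distinct terminals of $V(g)$. The number $R=Jm^{-2}\sum_S|c_S|$ does not depend on $n$. We have $|\Phi_a|\le R$, and every new coupling or field is at most $R/n$ in absolute value. Each terminal is used at most once, so $P\in\mathcal I(\Delta,\beta)$.

Let $X\sim P$, and let $Y_g$ be the phase of $X_{V(g)}$. To analyse them we enlarge the probability space. For each $g$, let $\pi_g$ be *any* joint law of a pair $\omega_g=(\omega_g^0,\omega_g^1)$ with marginals $\mu^0$ and $\mu^1$. Write $\omega^y=(\omega_g^{y_g})_{g\in\Gamma}$ and let

$$\Pr(y,\omega)\propto\prod_g\pi_g(\omega_g)\exp\sum_a\Phi_a(\omega^y).$$

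The two phases of $\mu$ are equally likely, so $X=\omega^Y$ has law $P$ and phases $Y$. We shall later adapt the $\pi_g$ to the ordering of a given DAG.

For $D\subseteq\mathbb A$, let $C_D$ consist of the words of $C$ that vanish on the checks in $D$. For $\xi\in C_D$, define $y\oplus\xi$ by adding $\xi$ to the bits of $y$ and recomputing the auxiliary sites of the checks outside $D$. This is a group action on $\{y:e_a(y)=0\text{ for all }a\notin D\}$.

**Lemma 9** *The integer $n$ and the gadget can be chosen so that, for all choices of the $\pi_g$, there is a random set $D\subseteq\mathbb A$ for which:*

*(i) given $(\omega,D)$, we have $e_a(Y)=0$ for $a\notin D$, and the law of $Y$ is invariant under $C_D$;*

*(ii) $\Pr(|D|>\sigma N/24)\le\rho$ and $H(Y)\le2\rho N$;*

*(iii) given any values of $Y$ and of $\omega_{g'}$, $g'\ne g$, the law of $\omega_g$ has divergence at most $\rho$ from $\pi_g$.*

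**Proof.** Put $\eta=e^{-J}$. Let $D_0=D_0(\omega)$ consist of the checks for which $|\Phi_a(\omega^y)+Je_a(y)|>\eta$ for some $y$. Under $\bigotimes_g\pi_g$, the probability that $a\in D_0$ can be made arbitrarily small, uniformly in the $\pi_g$. This follows from Lemma 5, the law of large numbers, and a union bound over the $2^{15}$ values of $y_{\bar a}$. Under $\Pr$, the law of $\omega_{\bar a}$ given $Y$ and the other $\omega_g$ has density at most $e^{30KR}$ with respect to the product law. As this bound does not depend on $n$, we can make $E|D_0|/N$ arbitrarily small.

For $a\notin D_0$ we can write

$$e^{\eta+\Phi_a(\omega^y)}=1\{e_a(y)=0\}+r_a(y_{\bar a}),\qquad0\le r_a\le3\eta.$$

Expanding the product of these factors defines, given $\omega$, a joint law of $Y$ and a set $D\supseteq D_0$, with weights

$$\prod_{a\notin D}1\{e_a(y)=0\}\prod_{a\in D\setminus D_0}r_a(y_{\bar a})\prod_{a\in D_0}e^{\Phi_a(\omega^y)}.$$

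The action of $C_D$ preserves these weights, which proves (i).

For a given $D$, at most $16^{|D|}|C|$ vectors $y$ have positive weight. The total weight is at least $|C|e^{-R|D_0|}$. Therefore

$$E\big[e^{J|D\setminus D_0|}\mid\omega\big]\le49^N(16e^{2R})^{|D_0|}.$$

Jensen's inequality gives $E|D|\le5N/J=\rho\sigma N/24$ once $E|D_0|/N$ is small enough. Markov's inequality gives the first part of (ii). The second follows from

$$H(Y)\le H(D)+H(Y\mid D)\le Nh(5/J)+\log|C|+E|D|\log16\le2\rho N,$$

where we used $h(q)\le2\sqrt{q(1-q)}$ and $\sigma\le\rho$.

The law in (iii) is $\pi_g$ tilted by the exponential of a linear form in the terminals of $\omega_g^{Y_g}$, with coefficients at most $R/n$ in absolute value. Tilting a single spin by $e^{wx}$ gives divergence at most $w^2/2$. For independent terminals, the divergence is thus at most $15KR^2/(2n)$. It is a uniformly continuous function of the terminal law and the coefficients, so (iii) follows from Lemma 5. □

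By convexity and data processing, (iii) has the following consequence. For $A\subseteq V(g)$, for $U$ disjoint from $V(g)$, and for all values of the conditioning variables,

$$\mathrm{KL}\big(\mathrm{law}(X_A\mid Y_g,X_U),\ \mu_A^{Y_g}\big)\le\rho.\tag{4}$$

### 4.3 No ordering gives a sparse DAG approximation

The phases have total entropy at most $2\rho N$. The next lemma shows that they appear to have much more when each is predicted from only a small set of the others.

**Lemma 10** *Fix $(\omega,D)$ with $|D|\le\sigma N/24$, and compute entropies under the conditional law of $Y$. Let $T=\{g_1,\dots,g_t\}\subseteq\Gamma$, and let $Z\subseteq\Gamma$ have $|Z|\le t$. There are $u_1,\dots,u_t\in[0,1]$ with*

$$\sum_ju_j\ge\kappa t-|Z|-9|D|$$

*such that $H(Y_{g_j}\mid Y_S)\ge u_j$ for every $S\subseteq\{g_1,\dots,g_{j-1}\}\cup Z$ with $|S|+1\le\sigma N/24$.*

**Proof.** The *support* of a bit is the bit itself, and the support of an auxiliary site is its check. Let $W$ be the union of the supports of $T\cup Z$ and of the checks in $D$. Then $|W|\le36t\le4\alpha N$. Take $C'$ from Lemma 3, and let $C'_D$ consist of its words that vanish on the checks in $D$.

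Let $\Xi$ be uniform on $C'_D$ and independent of $Y$. The vector $\tilde Y=Y\oplus\Xi$ is well defined on $T\cup Z$, since the checks involved belong to $\mathrm{cl}(W)$. Put

$$u_j=H(\tilde Y_{g_j}\mid\tilde Y_{g_1},\dots,\tilde Y_{g_{j-1}},\tilde Y_Z).$$

The supports of $S\cup\{g_j\}$ and the checks in $D$ together contain at most $\sigma N$ bits. By Lemma 3, $C_D$ and $C'_D$ have the same projection on these bits. Lemma 9(i) then shows that $\tilde Y$ and $Y$ have the same law on $S\cup\{g_j\}$. Hence $H(Y_{g_j}\mid Y_S)\ge u_j$. By the chain rule, $\sum_ju_j\ge H(\tilde Y_T\mid Y)-|Z|$.

To bound the last entropy, fix $Y=y$. Let $T'$ be $T$ without the auxiliary sites of the checks in $D$. Suppose first that $\Xi$ is uniform on all of $C'$. By repeated use of Lemma 2(b), order $\mathrm{cl}(W)$ so that every check has at least eight bits that lie in no earlier check. Reveal the bits of $y+\Xi$ check by check, and then the remaining bits singly. At each check, the new bits are uniform subject to one parity constraint.

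Assign each bit of $T'$ to the step that reveals it, and each auxiliary site of $T'$ to the step of its check. A step receives at most 15 sites. Given the earlier steps, each assigned site takes both values with probability at least $2^{-11}$. For bits this is immediate. For an auxiliary site, the sum over its check is even and at most four bits are already known. The sums 6 and 8 are then both possible, and they differ in all three auxiliary digits.

Every value of $\tilde Y_{T'}$ therefore has probability at most $(1-2^{-11})^{|T'|/15}\le e^{-\kappa|T'|}$. Conditioning on $\Xi\in C'_D$ multiplies this bound by at most $2^{12|D|}$. Thus

$$H(\tilde Y_T\mid Y)\ge\kappa(t-3|D|)-12|D|\log2\ge\kappa t-9|D|.\qquad\square$$

**Proposition 11** *Let $X$ have the law (3). Every DAG on its variables with at most $\kappa\sigma tN/200$ arrows satisfies*

$$\sum_vH(X_v\mid X_{\mathrm{pa}(v)})-H(X)\ge\theta^2\kappa^2t/256.$$

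**Proof.** Fix a topological ordering $\prec$. We stop each gadget at the moment when it starts to reveal its phase. Let $A_g$ be the shortest initial segment of $V(g)$ on which $\mu^0$ and $\mu^1$ have total variation distance at least $\theta$. It exists because the distance on $V(g)$ is one. Let $v_g$ be its last vertex.

Choose $\pi_g$ so that $\omega_g^0$ and $\omega_g^1$ differ on $A_g\setminus\{v_g\}$ with probability less than $\theta$. Let $Z=Z(\omega)$ be the set of sites at which they do differ there. By Lemma 9(iii) and Pinsker's inequality, $\Pr(g\in Z)\le\theta+\sqrt{\rho/2}\le2\theta$. Hence $E|Z|\le8\theta N\le\kappa t/32$.

List the sites in the order of the vertices $v_g$, and let $g_1,\dots,g_t$ be the first $t$. Write $A_j=A_{g_j}$, and let $U_j$ be the set of parents of $A_j$ outside $V(g_j)$. Call $j$ *light* if $|U_j|+1\le\sigma N/24$. By the bound on the number of arrows, all but at most $\kappa t/4$ indices are light.

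*Step 1: the parents leave the phases uncertain.* Every vertex of $U_j$ precedes $v_{g_j}$. It therefore lies either in one of the gadgets $g_1,\dots,g_{j-1}$ or in some $A_g\setminus\{v_g\}$. In the second case its value is determined by $\omega$ unless $g\in Z$. Thus $X_{U_j}$ is a function of $\omega$ and $Y_{S_j}$, where $S_j$ consists of the sites in $\{g_1,\dots,g_{j-1}\}\cup Z$ whose gadgets meet $U_j$. It follows that

$$H_j:=H(Y_{g_j}\mid X_{U_j})\ge H(Y_{g_j}\mid\omega,D,Y_{S_j}).$$

With probability at least $3/4-\rho\ge1/2$, both $|Z|\le\kappa t/8$ and $|D|\le\sigma N/24\le\kappa t/72$. On this event, the numbers $u_j$ of Lemma 10 sum to at least $\kappa t/2$ over the light indices. Hence

$$\sum_{j=1}^tH_j\ge\kappa t/4.\tag{5}$$

*Step 2: uncertain phases cost likelihood.* As $Y$ is a function of $X$,

$$\sum_vH(X_v\mid X_{\mathrm{pa}(v)})-H(X)=\sum_v\big\{H(X_v\mid X_{\mathrm{pa}(v)})-H(X_v\mid X_{\prec v},Y)\big\}-H(Y).$$

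Every term in braces is nonnegative. The parents of $v\in A_j$ lie in $U_j$ or earlier in $A_j$. By the chain rule, the terms with $v\in A_j$ therefore sum to at least

$$H(X_{A_j}\mid X_{U_j})-H(X_{A_j}\mid Y_{g_j})=I(X_{A_j};Y_{g_j}\mid X_{U_j})-I(X_{A_j};X_{U_j}\mid Y_{g_j}).$$

The last information is at most $\rho$ by (4). To bound the first, fix a value of $X_{U_j}$ and let $q$ be the conditional probability that $Y_{g_j}=1$. By (4) and Pinsker's inequality, the conditional laws of $X_{A_j}$ in the two phases have total variation distance at least $\theta-\sqrt{2\rho}\ge\theta/2$. A second use of Pinsker's inequality bounds the information from below by

$$2q(1-q)(\theta/2)^2\ge\theta^2h(q)^2/8.$$

By Jensen's inequality, its average is at least $\theta^2H_j^2/8$.

The Cauchy–Schwarz inequality, (5) and Lemma 9(ii) now give the lower bound $\theta^2\kappa^2t/128-\rho t-2\rho N$. This suffices because $\rho$ is small. □

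### 4.4 The lower bound for an arbitrary block ordering

We complete the proof of Theorem 8(ii). Write $s=s(\mathcal B)$, which is large when $c$ is small because $\Delta\le cs$. If the gadget has $n_1$ vertices, take $N=\lfloor s/(12n_1)\rfloor$. The model (3) then has at most $s/3$ variables. We place it on a subset of $V$ and let all other variables be independent fair coins.

Let $V_j$ be the first block at which the cumulative block size reaches $s/3$. If fewer than $s/3$ vertices follow it, then $|V_j|>p-2s/3$. In that case $\ell_j=d$ by the definition of $s$, and $|V_j|\ge s/3$. So one of the following two cases holds.

*Case 1: a block labelled $d$ has at least $s/3$ vertices.* Place the model in that block. In (2), the coins contribute at least their entropy, and as parents they carry no information about the model. Proposition 11 applies when $b\le cs$ with $c$ small, and gives a loss of order $s$. With $\mathcal B=(V^d)$, the same proposition proves the assertion about DAGs with at most $cp^2$ arrows.

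*Case 2: some union $V'$ of initial blocks and its complement both have at least $s/3$ vertices.* The graph joining bits that share a check has average degree at most 132. By Turán's theorem, there is a set $T$ of $t$ bits with no two in a common check. For each $g\in T$, put one terminal $o_g$ of $V(g)$ in $V'$. Put the rest of the model outside $V'$.

Let $\mathcal G$ be $b$-sparse and $\mathcal B$-consistent, with $b+1\le\sigma N/2$, and let $Q\in\mathcal M(\mathcal G)$. Then $Q_{V'}\in\mathcal M(\mathcal G_{V'})$. Choose the $\pi_g$ so that $\omega_g^0=-\omega_g^1$, and condition on $(\omega,D)$ with $|D|\le\sigma N/24$.

Apply Lemma 3 to the union of $T$ and the checks in $D$, obtaining a family $F\supseteq D$ and a code $C'$. Counting private bits gives $8|F|\le|F|+12|D|$, so $|F|\le2|D|$. Hence all but at most $2|D|$ bits $g\in T$ lie in no check of $F$, and for these the unit vector at $g$ belongs to $C'_D$. By Lemma 3, some word of $C_D$ then equals one at $g$ and zero at every $g'\in T$ with $o_{g'}\in\mathrm{bd}(o_g)$. By Lemma 9(i), $o_g$ is free under the conditional law.

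The coins are free for every $(\omega,D)$. Applying Lemma 1 conditionally and averaging gives

$$E[-\log Q(X_{V'})]\ge(|V'|-\sigma N-\rho t)\log2\ge|V'|\log2-2\rho N.$$

On the other hand, Lemma 5 and (4) give $|E(X_{o_g}\mid Y_g)|\ge m/2$. Thus $H(X_{o_g}\mid Y_g)\le\log2-m^2/8$, and

$$H(X_{V'})\le H(Y)+|V'|\log2-tm^2/8.$$

It follows that $\mathrm{KL}(P,Q)\ge\mathrm{KL}(P_{V'},Q_{V'})\ge tm^2/8-4\rho N\ge tm^2/16$, which is of order $s$. This proves Theorem 8. □

The threshold also applies when the true graph is a traditional CG and its block ordering is known.

**Corollary 12** *Let $\mathcal B$ be obtained by replacing each block $V_i^*$ of an ordered partition with a labelled block ordering $\mathcal B_i$ of that block. Consider distributions $P$ under which each $V_i^*$, given the earlier blocks, follows a model in $\mathcal I(\Delta,\beta)$ with fixed couplings and with each field depending on at most $\Delta$ earlier variables.*

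*If $\lambda\le1$, then $L(P;\mathcal B,b)\le o(1)\sum_is(\mathcal B_i)$ uniformly as $b\to\infty$. If $\lambda>1$, some such $P$ has loss at least $c\sum_is(\mathcal B_i)$, where this sum runs over the $i$ with $\Delta\le b\le c\,s(\mathcal B_i)$.*

**Proof.** For the first assertion, apply Section 4.1 to each conditional law. The factor $q_v$ involves only fields within distance $r$ of $v$, so it suffices to give each vertex at most $\Delta^{2r+2}$ further parents. For the second, place independent models from Section 4.4 on the blocks $V_i^*$ concerned, and fair coins elsewhere. For $Q\in\mathcal M(\mathcal G)$, every conditional law of $V_i^*$ given the earlier blocks belongs to $\mathcal M(\mathcal G_{V_i^*})$. The lower bounds then add by the chain rule for divergence. □

## 5 Discussion

Theorem 7 gives a quantitative form to the warning of Roverato and La Rocca (2004). Even when the blocks are correctly ordered, an unwarranted label $u$ or $d$ can make every sparse candidate almost as poor as the uniform distribution. The label $g$ misplaces nothing in that situation. Theorem 8 identifies exactly the range of pairwise interactions in which the choice is harmless for fit. Above that range, a DAG approximation with small error per variable may need a conditional probability table with $2^{cp}$ rows, although the true model has $O(p)$ parameters.

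The two theorems have different scopes. The construction for (M3) uses vertices with many children, which the bound on boundaries permits. If the true graph is a DAG whose total degree is bounded, moralisation gives an exact sparse UG. We do not know whether every CG model of bounded total degree, with arbitrarily large chain components, has a sparse undirected approximation.

The constant $c$ in Theorem 8 is very small, and the models in its proof use couplings of both signs and of unequal sizes. Finally, all candidate graphs here have the observed variables as their vertex set. Our lower bounds do not cover search spaces with latent variables.

## References

Alekhnovich, M. and Razborov, A.A. (2001). Lower bounds for polynomial calculus: non-binomial case. In: *Proc. 42nd IEEE Symp. Foundations of Computer Science*, 190–199.

Andersson, S.A., Madigan, D. and Perlman, M.D. (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scand. J. Statist.*, **24**, 81–102.

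Austin, T. and Podder, M. (2018). Gibbs measures over locally tree-like graphs and percolative entropy over infinite regular trees. *J. Stat. Phys.*, **170**, 932–951.

Beygelzimer, A. and Rish, I. (2004). *Approximability of Probability Distributions.* IBM Research Report RC23173.

Biswal, S., Vuffray, M. and Lokhov, A.Y. (2026). Selecting optimal variable order in autoregressive Ising models. arXiv:2602.20394.

Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist.*, **17**, 333–353.

Galanis, A., Štefankovič, D. and Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combin. Probab. Comput.*, **25**, 500–559.

Ghio, D., Dandi, Y., Krzakala, F. and Zdeborová, L. (2024). Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *Proc. Natl. Acad. Sci. USA*, **121**, e2311810121.

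Jog, V. and Loh, P.-L. (2015). On model misspecification and KL separation for Gaussian graphical models. arXiv:1501.02320.

Kumar, T.A., Zou, Y., Negari, A.-R., Melko, R.G. and Hsieh, T.H. (2026). Unlearnable phases of matter. arXiv:2602.11262.

Lauritzen, S.L. (1996). *Graphical Models.* Oxford University Press, Oxford.

Lauritzen, S.L. and Richardson, T.S. (2002). Chain graph models and their causal interpretations (with discussion). *J. Roy. Statist. Soc. B*, **64**, 321–361.

Montanari, A., Mossel, E. and Sly, A. (2012). The weak limit of Ising models on locally tree-like graphs. *Probab. Theory Related Fields*, **152**, 31–51. Numbering as in arXiv:0912.0719.

Richardson, T.J. and Urbanke, R.L. (2001). Efficient encoding of low-density parity-check codes. *IEEE Trans. Inform. Theory*, **47**, 638–656.

Roverato, A. and La Rocca, L. (2004). *On Block Ordering of Variables in Graphical Modelling.* Research Report R 29-04, Università di Modena e Reggio Emilia.

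Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain $k$-CSPs. In: *Proc. 49th IEEE Symp. Foundations of Computer Science*, 593–602.

Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, **33**, 505–543.

Sly, A. (2010). Computational transition at the uniqueness threshold. In: *Proc. 51st IEEE Symp. Foundations of Computer Science*, 287–296.

Sly, A. and Sun, N. (2012). The computational hardness of counting in two-spin models on $d$-regular graphs. arXiv:1203.2602.

Vecchia, A.V. (1988). Estimation and model identification for continuous spatial processes. *J. Roy. Statist. Soc. B*, **50**, 297–312.

Weitz, D. (2006). Counting independent sets up to the tree threshold. In: *Proc. 38th ACM Symp. Theory of Computing*, 140–149.

Wermuth, N. and Lauritzen, S.L. (1990). On substantive research hypotheses, conditional independence graphs and graphical chain models (with discussion). *J. Roy. Statist. Soc. B*, **52**, 21–72.
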